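# From Exactness to Linear Convergence in the Moment–SOS Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment–sum-of-squares (Moment–SOS) hierarchy is often exact at low order, but its semidefinite programs are large and degenerate. Splitting methods are known to converge linearly on exact Boolean relaxations when the minimizer is unique and a strictly complementary certificate exists. The error bound behind that result fails when minimizers are tied. We ask whether exactness alone is enough.

It is, after a bounded increase of the order. Consider a polynomial optimization problem with a ball constraint whose global minimizers satisfy the classical second-order conditions; on the Boolean cube these are automatic. Suppose that order $d$ certifies the minimum and identifies the minimizers. We prove that at every order $D\ge3d$, ADMM, sGS–ADMM, and PDHG converge linearly from every initialization, for any number of minimizers and without genericity. For a unique minimizer, order $d+2$ suffices, and order $d+1$ suffices on the cube. The proof shows that raising the order creates strict complementarity, and that one of the two kernel identities characterizing the error bound already forces every orbit to converge linearly.

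Two lower bounds delimit the result. At the first exact order, convergence can be sublinear. Even when it is eventually linear, ADMM can need $2^{2^{\Omega(n)}}$ iterations to approach the solution of an exact second-order relaxation of a binary quadratic program with small integer coefficients.

## 1 Introduction

**Problem statement.** We study the polynomial optimization problem
$$
f_\star:=\min_{x\in\Omega}f(x),\qquad \Omega:=\{x\in\mathbb R^n:\ h_i(x)=0,\ g_j(x)\ge0\ \text{ for all } i,j\},\tag{1.1}
$$
with finitely many constraints and minimizer set $\Omega_\star$. The problem is *pseudo-Boolean* if its only constraints are $x_i^2=1$. The Moment–SOS hierarchy [Las01, Par03] relaxes (1.1) by a sequence of semidefinite programs (SDPs). Under compactness and the classical optimality conditions, it reaches $f_\star$ at a finite order [Nie14]. These SDPs quickly outgrow interior-point methods, so they are often solved by ADMM, its symmetric Gauss–Seidel variant sGS–ADMM, or PDHG.

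**What is known.** These methods converge linearly when the limit they select is strictly complementary [KJY26, Jia26, DLY26]. Exact relaxations have many singular optimal points, so this condition cannot be guaranteed beforehand. Kang [Kan26] removed it for pseudo-Boolean problems in quotient form, under two hypotheses: the moment optimum is unique and of rank one, and some certificate is strictly complementary. The proof establishes an error bound around the whole optimal set. For compact optimal sets containing a strictly complementary pair, that bound is shown to be equivalent to two kernel identities, one primal and one dual.

**Two obstructions.** Neither hypothesis can be removed within that argument. With tied minimizers, as in MAX-CUT and other symmetric models, the error bound is false [Kan26, Remark 4.4]. Strict complementarity, in turn, is a property of the relaxation that exactness does not imply, and it is established in [Kan26] below full order only for generic objectives. This leaves the question:

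> *Does finite convergence of the hierarchy imply linear convergence of the solver?*

**Main message.** It does, at a moderately higher order. Call an order *tight* if it has an SOS certificate for $f_\star$ and its optimal pseudo-moments concentrate on $\Omega_\star$ (Definition 2.2). The second requirement is what the usual flat truncation test verifies.

**Theorem 1.1 (informal).** *Suppose that (1.1) has a ball constraint and that its global minimizers satisfy the classical second-order conditions. If order $d$ is tight, then at every order $D\ge 3d$, ADMM, sGS–ADMM, and PDHG converge linearly from every initialization. If the minimizer is unique, $D\ge d+2$ suffices. For pseudo-Boolean problems the assumptions on (1.1) hold for every objective, and $D\ge d+1+\lfloor\log_2|\Omega_\star|\rfloor$ suffices.*

The formal statement is Theorem 2.3. The increase in order involves no condition number, and the algorithms are not modified.

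**Contributions.**

(I) **One-sided rigidity** (§3). For any SDP with a strictly complementary pair, an orbit converges linearly as soon as *one* of the two kernel identities holds at its limit. Neither optimal set needs to be a point or to be bounded, and no error bound needs to hold.

(II) **Strict complementarity from exactness** (§4, §5). A tight order produces a strictly complementary certificate at an explicit higher order. The second-order conditions of (1.1) then give the primal identity at every certificate. With (I), this proves Theorem 1.1.

(III) **Lower bounds** (§6). Raising the order cannot be avoided in general. Moreover, the time needed to approach the solution can be doubly exponential, even under the hypotheses of [Kan26].

**Organization.** Section 2 states the main theorem. Appendix A discusses related work, and Appendices B–D contain the deferred proofs.

**Notation.** $P_t$ is the space of real polynomials of degree at most $t$, and $\Sigma_t$ is the cone of sums of squares of its elements. Matrices are symmetric and block diagonal with a fixed pattern, and carry the trace inner product. $\Pi_+$ is the projection onto the positive semidefinite (PSD) cone. The letters $K$ and $c$ denote positive constants that may change from line to line.

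## 2 Tight Relaxations

We subtract a constant so that $f_\star=0$, and put $g_0:=1$.

**The hierarchy.** Let $d_j:=\lceil\deg g_j/2\rceil$. Let $d_c$ be the largest of $1$, the $d_j$, and the $\lceil\deg h_i/2\rceil$, and let $d_{\min}:=\max\{d_c,\lceil\deg f/2\rceil\}$. Define
$$
H_t:=\Big\{\sum_i\phi_ih_i:\ \deg(\phi_ih_i)\le t\Big\},\qquad Q_D:=H_{2D}+\sum_{j\ge0:\ d_j\le D}g_j\Sigma_{D-d_j}.
$$
We write $u\preceq_Dv$ for $v-u\in Q_D$. Note that $Q_t\Sigma_u\subseteq Q_{t+u}$.

For $D\ge d_{\min}$, the order-$D$ moment relaxation minimizes $L(f)$ over the linear functionals $L$ on $P_{2D}$ with $L(1)=1$ and $L\ge0$ on $Q_D$. Its dual maximizes $\gamma$ subject to $f-\gamma\in Q_D$.

**Assumption 2.1.** The set $\Omega$ is nonempty, and $R-\|x\|^2\in Q_1$ for some $R>0$. At every $a\in\Omega_\star$:

- **(R1)** some KKT multiplier is positive on all active inequalities;
- **(R2)** for every KKT multiplier, the Hessian of the Lagrangian is positive definite on
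$$T_a:=\{v:\ v\cdot\nabla h_i(a)=0\text{ for all }i,\quad v\cdot\nabla g_j(a)=0\text{ for all active }j\}.$$

The local hypotheses of [Nie14] (linear independence, strict complementarity of the multiplier, and second-order sufficiency) imply (R1) and (R2). Both also hold for every $f$ when the $\nabla h_i(a)$ span $\mathbb R^n$. Hence every feasible Boolean program satisfies the assumption.

**The minimizers.** By (R1) and (R2), each minimizer is a strict local minimizer, so the compact set $\Omega_\star$ is finite. Let $I$ be its vanishing ideal and $I_t:=I\cap P_t$.

Let $\nu\ge1$ be the least integer such that $P_{\nu-1}$ interpolates every function on $\Omega_\star$. Then $\nu=1$ for a unique minimizer and $\nu=2$ for a pair. On the cube, $\nu\le1+\log_2|\Omega_\star|$, because the $|\Omega_\star|$ standard monomials of $I$ are square-free and closed under division. Fix a basis $(p_l)$ of $I_\nu$ and put
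$$s:=\sum_lp_l^2 .$$
For a unique minimizer $a$, one may take $s=\|x-a\|^2$.

**Definition 2.2.** An order $d\ge\max\{d_{\min},\nu\}$ is *tight* if $f\in Q_d$ and $L(s)=0$ for every optimal $L$ of order $d$.

Given $f\in Q_d$, the order is tight whenever a maximum-rank optimal moment matrix has a flat truncation [Lau09, Theorem 6.18]. In particular, the uniquely rank-one exact orders of [Kan26] are tight.

**Encodings.** For each $j\ge0$, choose a subspace $B_j$ with $B_j+H_{D-d_j}=P_{D-d_j}$, and a basis $b_j$ of it. The standard encoding takes $B_j=P_{D-d_j}$; the Boolean quotient encoding takes the square-free monomials. For $L$ vanishing on $H_{2D}$, let
$$\mathsf M(L):=\bigoplus_jL(g_jb_jb_j^\top).$$
This map is injective. The relaxation and its dual are therefore the SDP pair
$$
\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad\max\{b^\top\lambda:\ \mathcal A^*\lambda+S=C,\ S\succeq0\},\tag{2.1}
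$$
where $\mathcal A$ is surjective, $\{\mathcal AX=b\}=\{\mathsf M(L):L(1)=1\}$, and $\langle C,\mathsf M(L)\rangle=L(f)$. If $f\in Q_D$, the optimal slacks are exactly the *certificates*: the $S\succeq0$ with $f-\sum_jg_j\,b_j^\top S_jb_j\in H_{2D}$.

Changing $p\in P_{D-d_j}$ by an element of $H_{D-d_j}$ changes neither its values on $\Omega$ nor the class of $g_jpq$ modulo $H_{2D}$ for $q\in P_{D-d_j}$. We therefore treat every such $p$ as a vector of block $j$.

Let $X_{\rm sc}$ be the image under $\mathsf M$ of the uniform distribution on $\Omega_\star$. Its kernel is
$$V=\bigoplus_jV_j,\qquad V_j:=\{p\in B_j:\ g_jp\in I\}.$$
A certificate is *strictly complementary* if its range is $V$.

**Theorem 2.3 (Exactness implies linear convergence).** *Under Assumption 2.1, the following hold in every encoding.*

*(a) Some order is tight.*

*(b) If order $d$ is tight, then every order $D\ge d+2\nu$ has a strictly complementary certificate. For pseudo-Boolean problems, $D\ge d+\nu$ suffices.*

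*(c) At every order in (b), the primal–dual iterates of ADMM, sGS–ADMM, and PDHG converge R-linearly to a KKT point, from every initialization and for all fixed admissible parameters. The same holds at any order $D\ge\max\{d_{\min},d_c+\nu-1\}$ that has a strictly complementary certificate.*

Since $\nu\le d$, we have $d+2\nu\le3d$. Part (a) is essentially known [Nie14, BM21]; parts (b) and (c) are the new statements.

## 3 One-Sided Rigidity

In this section, (2.1) is any SDP with $\mathcal A$ surjective and an optimal pair satisfying $X_{\rm sc}S_{\rm sc}=0$ and $X_{\rm sc}+S_{\rm sc}\succ0$. Put
$$U:=\operatorname{ran}X_{\rm sc},\quad V:=\operatorname{ran}S_{\rm sc},\quad\mathcal N:=\ker\mathcal A,\quad\mathcal R:=\operatorname{ran}\mathcal A^*.$$
Subscripts $UU$, $UV$, $VV$ denote blocks. A feasible $X$ is optimal exactly when it is supported on $U$, and a feasible $S$ exactly when it is supported on $V$. The optimal sets are $\mathcal X_\star$ and $\mathcal S_\star$.

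### 3.1 The splitting maps

Let $\mathsf P$ and $\mathsf P^\perp$ project onto $\mathcal R$ and $\mathcal N$, and let $X_b:=\mathcal A^\dagger b$. Call $(X,S)$ *linearly feasible* if $\mathcal AX=b$ and $S\in C+\mathcal R$.

Each method iterates a map $T$ on a Euclidean space. A state $w$ determines a matrix $Z(w)$ and a complementary pair
$$X(w):=\Pi_+(Z(w)),\qquad S(w):=\sigma^{-1}\Pi_+(-Z(w)).$$
Conversely, a linearly feasible pair determines a state $\omega(X,S)$.

**ADMM and sGS–ADMM**, with penalty $\sigma>0$ and step $0<\tau<2$, share the state $w=Z$ and the map
$$TZ=Z-\mathsf P(X(Z)-X_b)+\tau\sigma\,\mathsf P^\perp(S(Z)-C).$$
Here $\|Z\|^2:=\|\mathsf PZ\|_F^2+\tau^{-1}\|\mathsf P^\perp Z\|_F^2$ and $\omega(X,S):=X-\sigma S$. If the states converge R-linearly, so do the primal–dual iterates of both methods. See [KY26b] and [Kan26, Appendix F].

**PDHG**, with steps $\sigma,\eta>0$ such that $\sigma\eta\|\mathcal A\|^2<1$, has the state $w=(X,\lambda)$, the matrix $Z(w)=X-\sigma(C-\mathcal A^*\lambda)$, and the map
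$$Tw=\big(X(w),\ \lambda+\eta(b-\mathcal A(2X(w)-X))\big).$$
Here $\|w\|^2:=\sigma^{-1}\|X\|_F^2+2\langle\mathcal AX,\lambda\rangle+\eta^{-1}\|\lambda\|_2^2$, and $\omega(X,S):=(X,\lambda)$ with $\mathcal A^*\lambda=C-S$.

Inner products of states always refer to these norms.

**Lemma 3.1.** *Both maps have the following properties.*

1. *$T$ is averaged, $\operatorname{Fix}T=\omega(\mathcal X_\star\times\mathcal S_\star)$, and $Z(\omega(X,S))=X-\sigma S$.*
2. *The linear part of $\omega$ is $(E,F)\mapsto\iota_PE+\iota_DF$ on $\mathcal N\times\mathcal R$, where $\iota_P$ and $\iota_D$ are injective with orthogonal ranges.*
3. *For every $w$ there is a linearly feasible $(\hat X,\hat S)$ with*
$$\|w-\omega(\hat X,\hat S)\|+\|X(w)-\hat X\|_F+\|S(w)-\hat S\|_F\le K\|Tw-w\|.$$
4. *For every $w$ and every fixed point $w^\circ=\omega(X^\circ,S^\circ)$,*
$$\|Tw-w^\circ\|^2\le\|w-w^\circ\|^2-c\big(\|Tw-w\|^2+\langle X(w),S^\circ\rangle+\langle X^\circ,S(w)\rangle\big).\tag{3.1}$$
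5. *At each fixed point $\bar w$ there is an averaged, positively homogeneous map $T'$ with*
$$T(\bar w+u)=\bar w+T'u+O(\|u\|^2)\qquad(u\to0).\tag{3.2}$$

The proof is in Appendix B. By property 1, every orbit converges to a fixed point.

### 3.2 The theorem

The kernel identities of [Kan26, Theorem 3.2] can be written as follows:
$$
\begin{aligned}
\text{primal identity at }\bar S:&\quad E\in\mathcal N,\ E_{VV}=0,\ E\bar S=0\ \Longrightarrow\ E_{UV}=0;\\
\text{dual identity at }\bar X:&\quad F\in\mathcal R,\ F_{UU}=0,\ \bar XF=0\ \Longrightarrow\ F_{UV}=0.
\end{aligned}
$$
The error bound needs both. Linear convergence needs only one.

**Theorem 3.2 (One-sided rigidity).** *Let the orbit $w_k=T^kw_0$ converge to $\bar w=\omega(\bar X,\bar S)$. If the primal identity holds at $\bar S$, or the dual identity holds at $\bar X$, then there is $\rho<1$ such that*
$$\|w_{k+1}-\bar w\|\le\rho\,\|w_k-\bar w\|\qquad\text{for all }k.$$

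**The mechanism.** Suppose that only the dual identity fails. An orbit can then stall at distance $t$ from $\bar w$, along a dual direction with a nonzero cross block. The stall lasts for order $1/t$ steps. At each step, the cross block pushes the primal variable toward $X_{\rm sc}$ by order $t^2$. The total displacement is of order $t$, so such an orbit cannot have $\bar w$ as its limit.

### 3.3 Proof of Theorem 3.2

We assume the primal identity. The other case follows by exchanging $X$ and $S$ throughout. Put
$$t_k:=\|w_k-\bar w\|,\quad r_k:=\|w_{k+1}-w_k\|,\quad X_k:=X(w_k),\quad S_k:=S(w_k).$$
By (3.1), $t_{k+1}^2\le t_k^2-cr_k^2$. This settles the case of an orbit that becomes constant. Otherwise all $r_k$ and $t_k$ are positive, and it suffices to prove $\inf_kr_k/t_k>0$.

Call a subsequence *stalling* if along it $r_k/t_k\to0$ and
$$\frac{w_k-\bar w}{t_k}\to h,\qquad\frac{X_k-\bar X}{t_k}\to E,\qquad\frac{S_k-\bar S}{t_k}\to F$$
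for some $h,E,F$. These quotients are bounded, so it suffices to show that no subsequence stalls.

For $A,B\succeq0$, the relations $A^2\preceq\|A\|_{\rm op}A$ and $B^2\preceq\|B\|_{\rm op}B$ give
$$\|AB\|_F^2\le\|A\|_{\rm op}\|B\|_{\rm op}\langle A,B\rangle.\tag{3.3}$$

*Step 1: stalling limits are test directions.* This step adapts the secant argument of [Kan26]. Along a stalling subsequence, property 3 gives
$$E\in\mathcal N,\qquad F\in\mathcal R,\qquad h=\iota_PE+\iota_DF.$$
In particular $\langle E,F\rangle=0$, so complementarity yields
$$\langle X_k,\bar S\rangle+\langle\bar X,S_k\rangle=-\langle X_k-\bar X,S_k-\bar S\rangle=o(t_k^2).$$
Both terms on the left are nonnegative. By (3.3), $X_k\bar S$ and $\bar XS_k$ are $o(t_k)$, so $E\bar S=0$ and $\bar XF=0$.

Since $X_k\succeq0$, the form $E$ is nonnegative on $\ker\bar X\supseteq V$. Also $\langle E,S_{\rm sc}\rangle=\langle E,S_{\rm sc}-\bar S\rangle=0$. Hence $E_{VV}=0$. Symmetrically, $F$ is nonnegative on $\ker\bar S$, and $F_{UU}=0$.

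*Step 2: every stalling subsequence has $E=0$ and $F_{UV}\ne0$.* For a fixed point $w^\circ$, the distances $\|w_k-w^\circ\|$ decrease to $\|\bar w-w^\circ\|$. Thus
$$0\le\|w_k-w^\circ\|^2-\|\bar w-w^\circ\|^2=t_k^2-2\langle w_k-\bar w,\,w^\circ-\bar w\rangle.\tag{3.4}$$
Dividing by $t_k$ gives $\langle h,w^\circ-\bar w\rangle\le0$.

By Step 1 and the primal identity, $E$ is supported on $U$. For $\varepsilon>0$, the matrix $E_\varepsilon:=E+\varepsilon(X_{\rm sc}-\bar X)$ lies in $\mathcal N$, is supported on $U$, and is positive definite on $\ker\bar X\cap U$. So $\bar X+\theta E_\varepsilon$ is PSD, and hence optimal, for small $\theta>0$.

Take $w^\circ=\omega(\bar X+\theta E_\varepsilon,\bar S)$. We obtain $\langle h,\iota_PE_\varepsilon\rangle\le0$. Letting $\varepsilon\to0$ and using property 2 gives $\|\iota_PE\|^2\le0$, so $E=0$.

If $F_{UV}$ were zero, the same argument on the dual side would give $F=0$. This would contradict $\|h\|=1$.

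*Step 3: the gap to $X_{\rm sc}$ controls the error.* Let $\beta_k:=\langle X_{\rm sc},S_k\rangle\ge0$. We claim that
$$t_k^2\le K(r_k^2+\beta_k)\qquad\text{for all }k.\tag{3.5}$$
Otherwise, since each $r_k$ is positive, there is a stalling subsequence with $\beta_k=o(t_k^2)$. By (3.3), $X_{\rm sc}(S_k-\bar S)=X_{\rm sc}S_k=o(t_k)$. Then $X_{\rm sc}F=0$, so $F_{UV}=0$, contrary to Step 2.

*Step 4: the remaining squared errors are small.* Apply (3.1) with $w^\circ=\omega(X_{\rm sc},\bar S)$ and sum over $j\ge k$. With (3.4) and (3.5), this gives
$$c\sum_{j\ge k}t_j^2\le t_k^2-2\big\langle w_k-\bar w,\ \iota_P(X_{\rm sc}-\bar X)\big\rangle.$$
Along a stalling subsequence, $h=\iota_DF$ is orthogonal to the range of $\iota_P$. Therefore
$$\sum_{j\ge k}t_j^2=o(t_k)\tag{3.6}$$
as $k$ runs through that subsequence. The sum is over all later iterates of the orbit.

*Step 5: a stalled orbit cannot reach its limit.* Along a stalling subsequence, (3.2) and $r_k=o(t_k)$ give $T'h=h$. So the nonexpansive map $T'$ fixes $t_kh$. For $k$ large and all $j\ge k$, (3.2) then gives
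$$\|w_{j+1}-\bar w-t_kh\|\le\|w_j-\bar w-t_kh\|+Kt_j^2.$$
The left side tends to $t_k$ as $j\to\infty$. Summing and using (3.6),
$$t_k\le\|w_k-\bar w-t_kh\|+K\sum_{j\ge k}t_j^2=o(t_k).$$
This is a contradiction, so no subsequence stalls. ∎

## 4 Strict Complementarity from Exactness

We return to (1.1) under Assumption 2.1. The aim is the inequality $s\preceq_DKf$, which certifies quadratic growth of $f$ within the hierarchy.

### 4.1 Polynomials vanishing at the minimizers

The power $I^k$ consists of the polynomials that vanish to order at least $k$ at every minimizer.

**Lemma 4.1.** *Let $k\ge1$.*

*(a) Polynomials in $P_{k\nu-1}$ realize arbitrary Taylor expansions of order $k-1$ at the points of $\Omega_\star$.*

*(b) For $t\ge k\nu$, the space $I^k\cap P_t$ is spanned by the products of $k$ elements of $I_\nu$ and one monomial of degree at most $t-k\nu$.*

This is a form of the regularity bound of [Cha97, GGP95]. Appendix C gives a direct proof.

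**Lemma 4.2.** *In each case below, the inequality holds for some $K$.*

*(a) If $q\in P_{2t}$, then $q\preceq_tK$.*

*(b) If $D\ge\nu$ and $w\in I^2\cap P_{2D}$, then $w\preceq_DKs$.*

*(c) If $D\ge2\nu$, $w\in I^3\cap P_{2D}$, and $\varepsilon>0$, then $w\preceq_D\varepsilon s+Ks^2$.*

*Proof.* (a) From $x_i^2\preceq_1R$, induction gives $x^{2\alpha}\preceq_{|\alpha|}R^{|\alpha|}$. Now use $\pm2x^\alpha x^\beta\preceq_tx^{2\alpha}+x^{2\beta}$ for $|\alpha|,|\beta|\le t$.

(b) By Lemma 4.1, $w$ is a linear combination of products $(pq)(p'q')$, with $p,p'$ among the $p_l$ and $q,q'\in P_{D-\nu}$. By (a), applied to $q^2$ and $q'^2$,
$$\pm2(pq)(p'q')\preceq_Dp^2q^2+p'^2q'^2\preceq_DKs.$$

(c) Here the products are $(pq)(p'p''q')$, with $q\in P_{D-\nu}$ and $q'\in P_{D-2\nu}$. For every $\delta>0$,
$$\pm2(pq)(p'p''q')\preceq_D\delta p^2q^2+\delta^{-1}p'^2p''^2q'^2\preceq_D\delta Ks+\delta^{-1}Ks^2,$$
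with $K$ independent of $\delta$. Take $\delta$ small. ∎

### 4.2 A local certificate

**Lemma 4.3.** *Let $D\ge d_{\min}+2\nu$. There are $q_j,\phi_i\in P_{2\nu-1}$ such that, on $\Omega_\star$, $q_j$ is nonzero exactly where $g_j$ vanishes, and*
$$w:=f-\sum_{j\ge1}g_jq_j^2-\sum_i\phi_ih_i\in I^2\cap P_{2D}.$$
*Moreover, for some $K_0$,*
$$s\preceq_DK_0(f+s^2).\tag{4.1}$$

*Proof.* At each $a\in\Omega_\star$, take a multiplier $(\lambda,\mu)$ as in (R1), with Lagrangian $\mathcal L_a=f-\sum\lambda_jg_j-\sum\mu_ih_i$. Fix $\kappa>0$. Using Lemma 4.1(a), prescribe the following expansions to first order at $a$:

- $q_j$ agrees with $\sqrt{\lambda_j}(1-\kappa g_j)$ if $j$ is active, and with $0$ otherwise;
- $\phi_i$ agrees with $\mu_i-\kappa h_i$.

Then
$$w=\mathcal L_a+\kappa\Big(2\sum_{j\text{ active}}\lambda_jg_j^2+\sum_ih_i^2\Big)+O(\|x-a\|^3),$$
so $w\in I^2$. The Hessian at $a$ of the expression in parentheses is PSD with kernel $T_a$. By (R2), for large $\kappa$ we have $\nabla^2w(a)\succ0$ at every minimizer.

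Choose $\varepsilon>0$ with $\nabla^2(w-2\varepsilon s)\succeq0$ on $\Omega_\star$. Factor these Hessians and interpolate the factors as gradients. This gives $v_1,\dots,v_n\in I_{2\nu-1}$ with
$$2\varepsilon s+\sum_lv_l^2-w\in I^3.$$
Lemma 4.2(c) yields $\varepsilon s\preceq_Dw+Ks^2$. Since $w\preceq_Df$, (4.1) follows. ∎

### 4.3 Propagating exactness

**Proposition 4.4.** *Let order $d$ be tight. Then $s\preceq_DKf$ for $D=d+2\nu$, and for $D=d+\nu$ if the problem is pseudo-Boolean.*

*Proof.* We first show that for every $\varepsilon>0$ there is $K_\varepsilon$ with
$$s\preceq_d\varepsilon+K_\varepsilon f.\tag{4.2}$$
The feasible functionals of order $d$ form a compact set, by Lemma 4.2(a). All satisfy $L(f)\ge0$. By tightness, $L(f)$ is bounded away from zero on those with $L(s)\ge\varepsilon$. So for large $K_\varepsilon$, the polynomial $u:=\varepsilon+K_\varepsilon f-s$ has $L(u)>0$ for every feasible $L$.

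If $u\notin Q_d$, separation gives a nonzero $L$ that is nonnegative on $Q_d$ with $L(u)\le0$. Lemma 4.2(a) forces $L(1)>0$, and normalizing $L$ gives a contradiction. This proves (4.2).

Multiply (4.2) by $s$ to obtain $s^2\preceq_{d+\nu}\varepsilon s+K_\varepsilon sf$. Insert this in (4.1) with $\varepsilon=1/(2K_0)$:
$$s\preceq_D2K_0f+K_1sf.\tag{4.3}$$

It remains to bound $sf$. Lemma 4.2(a) gives $sf\preceq_{d+\nu}K_2$, so $s^2f\preceq_{d+2\nu}K_2s$. Since $f\in Q_d$, we have $(1-\theta s)^2f\in Q_{d+2\nu}$ for every $\theta$. Hence
$$2\theta\,sf\preceq_{d+2\nu}f+\theta^2K_2s.$$
With $\theta=1/(K_1K_2)$, this gives $K_1sf\preceq_DKf+s/2$. Now (4.3) proves the general case.

In the pseudo-Boolean case, the gradients $\nabla h_i(a)=2a_ie_i$ form a basis of $\mathbb R^n$. By Lemma 4.1(a), there are therefore $\phi_i\in I_{2\nu-1}$ with $s-\sum_i\phi_ih_i\in I^3\cap P_{4\nu}$. Lemma 4.2(c) with $\varepsilon=1/2$ gives $s\preceq_{2\nu}Ks^2$. Since $\nu\le d$, both (4.1) and (4.3) hold at $D=d+\nu$.

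There are no inequality constraints in this case, so $Q_\nu Q_d\subseteq Q_{d+\nu}$. Multiplying $K-s\in Q_\nu$ by $f$ gives $sf\preceq_DKf$, which finishes the proof. ∎

*Proof of Theorem 2.3(b).* We show that $g_jp^2\preceq_DKf$ for every $j\ge0$ and $p\in V_j$. By Lemma 4.2(b) and Proposition 4.4,
$$w'\preceq_DKf\qquad\text{for each }w'\in I^2\cap P_{2D}.\tag{4.4}$$
This settles $j=0$, the only block in the pseudo-Boolean case.

For $j\ge1$, Lemma 4.3 and (4.4) give $g_jq_j^2\preceq_Df-w\preceq_DKf$. At minimizers where $g_j>0$, both $p$ and $q_j$ vanish; at the others, $q_j\ne0$. So for large $K'$ there is $v\in P_{\nu-1}$ with $p^2+v^2=K'q_j^2$ on $\Omega_\star$. Put
$$w':=g_j(p^2+v^2-K'q_j^2).$$
This polynomial lies in $I^2$. Indeed, at a minimizer with $g_j=0$ both factors vanish, and at one with $g_j>0$ all of $p,v,q_j$ vanish. Hence
$$g_jp^2\preceq_Dw'+K'g_jq_j^2\preceq_DKf.$$

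Summing over bases of the $V_j$ gives $f-\varepsilon\sum_j\sum_pg_jp^2\in Q_D$ for some $\varepsilon>0$. Adding the corresponding Gram matrices produces a certificate whose range contains $V$. Complementarity with $X_{\rm sc}$ gives the reverse inclusion. ∎

*Proof of Theorem 2.3(a).* Let $Q:=\bigcup_DQ_D$. By (4.1), $f-cs+s^2\in Q$. Choose $\theta>0$ with $\theta s\le1/2$ on $\Omega$, and write $u:=(1-\theta s)^{2k}=1-s\psi$. Then $\psi\ge\theta$ on $\Omega$, and
$$f-s\big[u(c-s)+\psi f\big]=u(f-cs+s^2)\in Q.$$
On $\Omega$, the bracket is positive where $s\le c/2$. On the rest of $\Omega$, $f$ is bounded away from zero and $u\to0$ uniformly as $k\to\infty$. So for large $k$, the bracket exceeds some $\varepsilon>0$ throughout $\Omega$.

By Putinar's theorem [Put93], every polynomial positive on $\Omega$ lies in $Q$. Thus $f-\varepsilon s\in Q_d$ for all large $d$, and those orders are tight. ∎

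## 5 Verification of the Primal Identity

**Proposition 5.1.** *Suppose that order $D\ge\max\{d_{\min},d_c+\nu-1\}$ has a strictly complementary certificate. Then the primal identity holds at every certificate $\bar S$.*

*Proof.* Let $E=\mathsf M(L)\in\mathcal N$ satisfy $E_{VV}=0$ and $E\bar S=0$. In block $0$, the first condition says that $L$ annihilates products of two elements of $I_D$. By Lemma 4.1(b), it annihilates $I^2\cap P_{2D}$. Hence
$$L(q)=\sum_{a\in\Omega_\star}\big(\alpha_aq(a)+v_a\cdot\nabla q(a)\big)$$
for some scalars $\alpha_a$ and vectors $v_a$. We show that each $v_a$ is zero.

Fix $a$, and let $\ell_a\in P_{\nu-1}$ equal $1$ at $a$ and $0$ at the other minimizers. For $q\in I$ with $q\ell_a\in P_{2D}$, we have $L(q\ell_a)=v_a\cdot\nabla q(a)$. The bound on $D$ permits three uses of this formula.

- Since $L(h_i\ell_a)=0$, we get $v_a\cdot\nabla h_i(a)=0$.
- If $g_j(a)=0$, then $\ell_a\in V_j$. So $E_{VV}=0$ gives $0=L(g_j\ell_a^2)=v_a\cdot\nabla g_j(a)$.
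- If $g_j(a)>0$ and $p\in\operatorname{ran}\bar S_j\subseteq V_j$, then $p(a)=0$. So $E\bar S=0$ gives $0=L(g_jp\ell_a)=g_j(a)\,v_a\cdot\nabla p(a)$. This includes $j=0$.

The first two items show that $v_a\in T_a$.

The certificate $\bar S$ is an identity $f=\sum_jg_j\sigma_j+\sum_i\phi_ih_i$, where $\sigma_j$ is a sum of squares of elements of $\operatorname{ran}\bar S_j$. Differentiating at $a$ shows that $\lambda_j=\sigma_j(a)$ and $\mu_i=\phi_i(a)$ form a KKT multiplier. Its Lagrangian equals
$$\sum_{j:\,g_j(a)=0}g_j(\sigma_j-\lambda_j)+\sum_ih_i(\phi_i-\mu_i)+\sum_{j:\,g_j(a)>0}g_j\sigma_j.$$
On the line $a+tv_a$, the first two sums are $O(t^3)$ because $v_a\in T_a$. The last sum is $O(t^4)$ by the third item. Condition (R2) therefore forces $v_a=0$.

So $L$ is a combination of evaluations at minimizers. Then $E$ annihilates $V$, and $E_{UV}=0$. ∎

*Proof of Theorem 2.3(c).* The orders in (b) satisfy the hypotheses of Proposition 5.1. At any order satisfying them, Theorem 3.2 applies to every orbit, whichever limit it selects. ∎

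**Remark 5.2 (No error bound holds with ties).** Take a nonconstant pseudo-Boolean objective with at least two minimizers, in the quotient encoding, at an order covered by (c). Let $\bar X$ be the moment matrix of one minimizer. Choose nonzero $u\in U\cap\ker\bar X$ and $p\in V$.

The polynomial $up$ lies in $I$. Its gradients on $\Omega_\star$ can be cancelled by some $\sum_i\phi_ih_i$ with $\phi_i\in P_{\nu-1}$. By Lemma 4.1(b), it therefore has, modulo $H_{2D}$, a Gram matrix $W$ supported on $V$. The matrix
$$F:=up^\top+pu^\top-2W$$
lies in $\mathcal R$ and satisfies $F_{UU}=0$, $\bar XF=0$, and $F_{UV}\ne0$.

So the dual identity fails, and by [Kan26, Theorem 3.2] the error bound fails too. Every orbit nevertheless converges linearly, at a rate that depends on the orbit.

## 6 Two Lower Bounds

Both results concern pseudo-Boolean problems in the quotient encoding. They are proved in Appendix D. The first shows that order $d+1$ cannot be replaced by order $d$ in Theorem 2.3(b)–(c).

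**Theorem 6.1 (Sublinear convergence at a tight order).** *There is a quadratic objective on $\{\pm1\}^4$ whose first-order relaxation is tight and has a unique KKT pair, with the following property. For each map of §3.1, all orbits from some nonempty open set satisfy $\liminf_kk\|w_k-\bar w\|>0$.*

At order two, every orbit for the same objective converges linearly.

The second result shows that eventual linear convergence gives no efficient bound in terms of the input size.

**Theorem 6.2 (Doubly exponential entrance time).** *Fix $D\ge2$ and $0<\tau<2$. There is $c>0$ such that for every large $n$, some quadratic in $n$ zero–one variables, with integer coefficients of size $O(n)$, has the following properties.*

*(a) Its order-$D$ relaxation has a unique optimum $X_\star$, of rank one, and a strictly complementary certificate.*

*(b) For every penalty $0<\sigma\le\sqrt n$, ADMM and sGS–ADMM started at $X^0=S^0=0$ satisfy*
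$$\|\Pi_+(Z_k)-X_\star\|_F\ge\tfrac12\|X_\star\|_F\qquad\text{for all }k\le2^{2^{cn}}.$$

These instances meet the hypotheses of [Kan26, Theorem 4.3]. They have a feasible moment matrix far from $X_\star$ whose objective value is doubly exponentially small, and the iteration takes that long to move away from it.

## 7 Conclusion

Under the classical local conditions, a tight Moment–SOS relaxation yields linear convergence of the three splitting methods at no more than three times its order. For pseudo-Boolean problems this covers every objective, including symmetric and unweighted ones. The proof does not pass through an error bound, which is false when Boolean minimizers are tied.

**Limitations.** The rate depends on the instance and on the orbit, and the algorithms use exact projections and fixed parameters. Raising the order enlarges the SDP, although it is unnecessary when a strictly complementary certificate already exists. Some local condition is needed for part (b): for $f=x^4$ on $[-1,1]$, such a certificate would imply $x^4\ge\varepsilon x^2$ there.

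**Open problems.** Continuous symmetries produce manifolds of minimizers, to which the interpolation arguments of §4 and §5 do not apply. Sparse hierarchies need a substitute for multiplication by $s$, which does not respect the sparsity pattern. We also do not know whether the dependence on $\nu$ in Theorem 2.3 is necessary.

## Appendix A. Related Work

**Linear convergence of splitting methods.** Strict complementarity at the limit is treated in [KJY26, Jia26, DLY26]. Jiang [Jia26] also shows that *uniform* local linear convergence of PDHG is equivalent to metric subregularity. This agrees with Remark 5.2, where the rates depend on the orbit. Ding and Yang [DY26] obtain linear convergence from the existence of a strictly complementary pair by changing the algorithm to use a log-determinant kernel.

**Rigidity and drift.** The closest work is [Kan26]. The kernel identities, the fixed strictly complementary pair, inequality (3.3), and the secant argument of Step 1 come from there. Kang and Yang [KY26a] identified a second-order drift along stall directions and studied it through a limiting model. Steps 3–5 bound such a drift along the true orbit. Monotone motion toward a strictly feasible point also underlies the finite termination results for polyhedral feasibility problems in [Spi85, BDNP16].

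**Finite convergence.** Representations of polynomials with finitely many zeros go back to Scheiderer and Marshall [Sch03, Mar06]. Nie [Nie14] derived finite convergence from the classical conditions, and Baldi and Mourrain [BM21] studied flat truncation. Huang [Hua26] bounds the first exact order in terms of condition numbers, and essentially the multiplier corrections of Lemma 4.3 appear there. Proposition 4.4 instead starts from whichever order is tight. Its multiplication by $s$ is dual to the reweighting of pseudo-distributions [BKS17].

**Bit complexity.** Repeated squaring, and its simulation on the cube by knapsack pseudo-distributions, were used to force large coefficients in SOS proofs [O'D17, RW17, Hak21]. Theorem 6.2 adapts this idea to an unconstrained quadratic with an exact, strictly complementary relaxation, and converts it into an iteration bound. Sublinear convergence to a unique KKT point is known for general SDPs [Jia26]; Theorem 6.1 places it within the Boolean hierarchy.

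## Appendix B. Proof of Lemma 3.1

Property 1 is standard; see [Kan26, Appendices C and F], whose arguments apply unchanged to block-diagonal matrices.

For property 5, strong semismoothness of $\Pi_+$ [SS02] implies, at every $\bar Z$,
$$\Pi_+(\bar Z+H)=\Pi_+(\bar Z)+\Pi_+'(\bar Z;H)+O(\|H\|_F^2);$$
see [FP03, §7.4]. Both maps are affine functions of $w$ and $\Pi_+(Z(w))$, which gives (3.2). The map $T'$ is the pointwise limit of $u\mapsto(T(\bar w+tu)-\bar w)/t$ as $t\downarrow0$, so it is averaged.

**ADMM.** Here $\iota_PE=E$ and $\iota_DF=-\sigma F$, which gives property 2. For property 3, project $X(Z)$ and $S(Z)$ onto their affine constraint sets. The two displacements are constant multiples of the two orthogonal components of $TZ-Z$.

For property 4, let $(X^\circ,S^\circ)$ be any linearly feasible pair and $Z^\circ=X^\circ-\sigma S^\circ$. Put
$$E=X(Z)-X^\circ,\qquad F=-\sigma(S(Z)-S^\circ),\qquad v=\mathsf PE+\mathsf P^\perp F.$$
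Then $Z-Z^\circ=E+F$, $TZ=Z-(\mathsf P+\tau\mathsf P^\perp)v$, and $\langle E+F,v\rangle=\|v\|_F^2+\langle E,F\rangle$ in the trace inner product. Expanding gives
$$
\begin{aligned}
\|TZ-Z^\circ\|^2={}&\|Z-Z^\circ\|^2-\|\mathsf Pv\|_F^2-(2-\tau)\|\mathsf P^\perp v\|_F^2\\
&-2\sigma\big(\langle X(Z),S^\circ\rangle+\langle X^\circ,S(Z)\rangle-\langle X^\circ,S^\circ\rangle\big).
\end{aligned}\tag{B.1}
$$
For an optimal pair, this implies (3.1).

**PDHG.** Here $\iota_PE=(E,0)$ and $\iota_DF=(0,\mu)$ with $\mathcal A^*\mu=-F$. Their inner product is $\langle\mathcal AE,\mu\rangle=0$, which gives property 2.

Let $\mathsf G$ be the operator defining the norm, and write $Tw=(X^+,\lambda^+)$. Substitution gives
$$\mathsf G(w-Tw)=\big(C-\mathcal A^*\lambda^+-S(w),\ \mathcal AX^+-b\big).$$
Property 3 follows with $\hat S=C-\mathcal A^*\lambda^+$ and $\hat X$ the projection of $X^+$ onto $\{\mathcal AX=b\}$. The same formula gives
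$$\langle w-Tw,\,Tw-w^\circ\rangle=\langle S^\circ-S(w),\,X^+-X^\circ\rangle=\langle X(w),S^\circ\rangle+\langle X^\circ,S(w)\rangle.$$
Expanding $\|w-w^\circ\|^2$ around $Tw$ now proves (3.1). ∎

## Appendix C. Proof of Lemma 4.1

For each $|\alpha|=\nu$, interpolation gives $p_\alpha\in I_\nu$ with $p_\alpha-x^\alpha\in P_{\nu-1}$. Every monomial of degree at least $k\nu$ is then the leading form of a product of $k$ such polynomials and a monomial. Repeatedly subtracting these products reduces any polynomial to $P_{k\nu-1}$ modulo $I^k$, without raising its degree. This proves (a), and it proves (b) for $k=1$.

For $k\ge2$, let $W_u$ be the span of $I_\nu\cdot(I^{k-1}\cap P_u)$. The union of these spaces is $I^k$. We claim that
$$W_u\cap P_{u+\nu-1}\subseteq W_{u-1}\qquad\text{for }u>(k-1)\nu.$$
The claim gives $I^k\cap P_t\subseteq W_{t-\nu}$, and (b) follows by induction on $k$.

For $|\beta|\in\{u-1,u\}$, choose $w_\beta\in I^{k-1}$ with leading form $x^\beta$. Work modulo $W_{u-1}$. If $|\beta|=u$, $\beta_i>0$, and $p\in I_\nu$, then
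$$pw_\beta\equiv x_ip\,w_{\beta-e_i}.$$
For $p\in I_{\nu-1}$, the right side is congruent to zero. So the products $p_\alpha w_\beta$ with $|\beta|=u$ span $W_u$ modulo $W_{u-1}$.

If also $\alpha_j>0$, then $x_ip_\alpha-x_jp_{\alpha+e_i-e_j}\in I_\nu$. Hence
$$p_\alpha w_\beta\equiv p_{\alpha+e_i-e_j}\,w_{\beta-e_i+e_j}.$$
These exchanges connect all pairs $(\alpha,\beta)$ with the same sum. Every element of $W_u$ is therefore congruent to a combination of products with distinct leading monomials of degree $u+\nu$. If the element has lower degree, all coefficients vanish. This proves the claim. ∎

## Appendix D. Proofs of the Lower Bounds

We describe the instances in zero–one variables, related to the signs by $y=(1-x)/2$.

### D.1 Proof of Theorem 6.1

Take
$$f=(2y_1-2y_2-y_3+y_4)^2+(4y_1+4y_2-y_3-y_4)^2=:y^\top Gy.$$
Let $v=(1,-1,2,-2)^\top$, and let $v^{(i)}$ be its entrywise $i$th power. The vectors $v,v^{(2)},v^{(3)},v^{(4)}$ are linearly independent, and the first two span $\ker G$.

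*The KKT pair is unique.* In the basis $(1,y)$, a feasible moment matrix is $\left[\begin{smallmatrix}1&m^\top\\m&Y\end{smallmatrix}\right]$ with $m=\operatorname{diag}Y$ and $Y\succeq mm^\top$. At an optimum, $m$ and the columns of $Y$ lie in $\ker G$. Thus
$$Y=\alpha vv^\top+\beta\big(vv^{(2)\top}+v^{(2)}v^\top\big)+\gamma v^{(2)}v^{(2)\top},\qquad m=\alpha v^{(2)}+2\beta v^{(3)}+\gamma v^{(4)}.$$
The condition $m\in\ker G$ gives $\beta=\gamma=0$. Then $Y\succeq mm^\top$ gives $\alpha=0$. So the optimum $\bar X$ is the moment matrix of $y=0$, and the order is tight.

Every certificate has zero first row and column, and its other entries are determined by the coefficients of $f$. So $\bar S=0\oplus G$ is the only certificate.

*The tangent map has a nonzero fixed point.* Let $E:=\left[\begin{smallmatrix}0&v^{(2)\top}\\v^{(2)}&vv^\top\end{smallmatrix}\right]\in\mathcal N$. For $t>0$, the matrix
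$$X_t:=\binom1{tv^{(2)}}\binom1{tv^{(2)}}^{\!\top}+t\binom0v\binom0v^{\!\top}$$
is PSD, satisfies $X_t\bar S=0$, and equals $\bar X+tE+O(t^2)$. These properties persist under a change of basis. Since $\Pi_+(X_t-\sigma\bar S)=X_t$, we get
$$\Pi_+(\bar X+tE-\sigma\bar S)=\bar X+tE+O(t^2).$$
For both maps, $T\omega(X,S)-\omega(X,S)$ is a linear function of $\Pi_+(X-\sigma S)-X$. Hence $\iota_PE$ lies in the closed convex cone $\mathcal C:=\operatorname{Fix}T'$.

*Orbits near this cone are slow.* Let
$$a(u):=\|\Pi_{\mathcal C}u\|=\max\{\langle u,z\rangle:\ z\in\mathcal C,\ \|z\|\le1\}.$$
Letting $t\to\infty$ in $\|T'u-tz\|\le\|u-tz\|$ shows that $a(T'u)\ge a(u)$.

Orbits of the averaged map $T'$ converge to points of $\mathcal C$. By Dini's theorem on the unit sphere, there is $\ell$ with $\operatorname{dist}(T'^\ell u,\mathcal C)\le\|u\|/8$ for all $u$. Put $u^+:=T^\ell(\bar w+u)-\bar w$. By (3.2), $\|u^+-T'^\ell u\|\le K\|u\|^2$ for small $u$.

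Suppose that $u$ is small, with $0<\|u\|\le1/(8K)$, and that $a(u)\ge\|u\|/2$. Then
$$\operatorname{dist}(u^+,\mathcal C)\le\|u\|/4\le a(u^+),\qquad a(u^+)\ge a(u)-4Ka(u)^2.$$
The first inequalities give $\|u^+\|\le2a(u^+)$. Also $\|u^+\|\le\|u\|$, so $u^+$ satisfies the same hypotheses. The last inequality gives $1/a(u^+)\le1/a(u)+8K$.

Iterating yields $\|w_{i\ell}-\bar w\|\ge c/(i+1)$, and monotonicity of $\|w_k-\bar w\|$ covers the other indices. The hypotheses hold on a neighborhood of any sufficiently small positive multiple of $\iota_PE$. ∎

### D.2 Proof of Theorem 6.2

*The instance.* Put $\ell:=2D+1$. Use a switch variable $z$ and $m$ blocks. Block $j$ has variables $y_{j,a}$ for $1\le a\le2\ell$, and $v_{j,ab}$ for $a<b$. For a small constant $\theta>0$ chosen below, take $m$ maximal such that these variables number at most $\theta n$. Then $m=\Omega(n)$. The remaining variables are padding.

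Define the linear forms
$$t_j:=\sum_ay_{j,a}-\ell z,\qquad q_j:=(1-2\ell)\sum_ay_{j,a}+2\sum_{a<b}v_{j,ab}+\ell^2z.$$
Let $\mathcal P$ consist of the following *penalties*: $(1-z)u$ for every variable $u\ne z$, and, within each block,
$$v_{ab}(1-y_a),\qquad v_{ab}(1-y_b),\qquad(y_a-v_{ab})(y_b-v_{ab}).$$
Each penalty takes only the values $0$ and $1$, so it equals its own square on the cube. The objective is
$$f:=(2t_1-z)^2+\sum_{j<m}(t_{j+1}-q_j)^2+t_m^2+\sum_{\pi\in\mathcal P}\pi.$$
It vanishes at the origin. It has $O(n)$ summands, each with bounded coefficients and a bounded number of variables.

*Proof of (a).* Let $L$ be feasible at order two, and put $\varphi:=L(f)$, $\zeta:=L(z)$, and $a_j:=L(t_j^2)$. Each summand of $f$ has $L$-value in $[0,\varphi]$.

On the cube, $y_ay_b-v_{ab}$ equals the third block penalty minus the first two. Therefore
$$t_j^2-q_j=2\sum_{a<b}(y_{j,a}y_{j,b}-v_{j,ab})+2\ell\sum_a(1-z)y_{j,a}$$
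is a linear combination of penalties. So is $(1-z)q_j$. For $j<m$, Cauchy–Schwarz now gives
$$a_j\le L(zq_j)+K\varphi\le\sqrt{\zeta L(q_j^2)}+K\varphi\le\sqrt{2\zeta(a_{j+1}+\varphi)}+K\varphi.$$
Also $a_m\le\varphi$ and $\zeta\le2\varphi+8a_1$.

If $\varphi/\zeta\to0$ along a sequence of feasible functionals, downward induction would give $a_j/\zeta\to0$ for all $j$. This contradicts the last inequality. Hence $\zeta\le K\varphi$, with $K$ depending on $n$. For every other variable $u$,
$$L(u)=L(zu)+L((1-z)u)\le\zeta+\varphi,$$
because $z(1-u)$ equals its own square.

Thus $L(s)\le KL(f)$, where $s$ is the sum of the squares of all variables. The quotient moment SDP is strictly feasible, so its dual is attained and $s\preceq_2Kf$. In particular, the origin is the only minimizer. The case $j=0$ in the proof of Theorem 2.3(b) now gives a strictly complementary certificate at order $D$. Its kernel is one-dimensional, so the moment optimum is unique.

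*A nearly optimal functional.* We use the following case of Grigoriev's theorem [Gri01]. For real $\kappa\in[\ell,\ell+\frac12]$, define a functional on multilinear polynomials of degree at most $4D$ in $2\ell$ zero–one variables by
$$y^A\longmapsto\prod_{i=0}^{|A|-1}\frac{\kappa-i}{2\ell-i}.$$
It is nonnegative on squares of polynomials of degree at most $2D$. It also annihilates $(\sum_ay_a-\kappa)q$ whenever $\deg q<4D$.

Define $L'$ as follows. Substitute $z=1$ and $v_{j,ab}=y_{j,a}y_{j,b}$. Average uniformly over the padding variables. On block $j$, apply Grigoriev's functional with $\kappa=\ell+\delta_j$, where $\delta_j:=2^{-2^{j-1}}$.

Tensor products of PSD forms are PSD, so $L'$ is feasible at order $D$. The substitution kills all penalties and turns $q_j$ into $t_j^2$. The functional then evaluates $t_j$ as $\delta_j$. Since $\delta_1=\frac12$ and $\delta_{j+1}=\delta_j^2$,
$$L'(f)=\delta_m^2=2^{-2^m}.$$

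*Proof of (b).* Work in the square-free sign monomial basis, of size $N=\Theta(n^D)$. Then $\|X_\star\|_F=N$ and $X_b=I_N$. Let $X':=\mathsf M(L')$, and let $S'$ be any certificate.

The entries of $X'$ have modulus at most one. An entry vanishes unless its two monomials contain the same padding variables. At most $(\theta^{2D}+o(1))N^2$ entries involve no padding variable, and $O(n^{2D-1})$ involve a shared one. Hence
$$\|X'\|_F\le(\theta^D+o(1))N.$$
The trace of $S'$ is the average of $f$ over the cube. So $\sigma\|S'\|_F\le\sigma\operatorname{tr}S'=O(n^{3/2})=o(N)$.

The zero initialization corresponds to $Z_0=X_b-\sigma\mathsf P^\perp C$ [Kan26, §5]. Since $\mathsf P^\perp C=\mathsf P^\perp S'$, we have $\|Z_0\|_F=o(N)$.

Apply (B.1) to $Z':=X'-\sigma S'$. Both matrices $X',S'$ are PSD, and $\langle X',S'\rangle=2^{-2^m}$. Summing over $k$ steps gives
$$\|Z_k-Z'\|^2\le\|Z_0-Z'\|^2+2\sigma k\,2^{-2^m}.$$
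For $k\le2^{2^m}$, it follows that
$$\|\Pi_+(Z_k)\|_F\le\|Z_k\|_F\le K_\tau(\theta^D+o(1))N,$$
where $K_\tau$ depends only on $\tau$. Choose $\theta$ with $K_\tau\theta^D\le1/4$. Then for large $n$, these iterates have norm at most $N/2$, so their distance to $X_\star$ is at least $N/2$. ∎

## References

[BDNP16] H. H. Bauschke, M. N. Dao, D. Noll, H. M. Phan. On Slater's condition and finite convergence of the Douglas–Rachford algorithm for solving convex feasibility problems in Euclidean spaces. *J. Global Optim.* 65, 2016.

[BKS17] B. Barak, P. K. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

[BM21] L. Baldi, B. Mourrain. Exact moment representation in polynomial optimization. arXiv:2012.14652.

[Cha97] K. A. Chandler. Regularity of the powers of an ideal. *Comm. Algebra* 25, 1997.

[DLY26] L. Ding, H. Lu, J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.

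[DY26] L. Ding, J. Yang. A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638.

[FP03] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.

[GGP95] A. V. Geramita, A. Gimigliano, Y. Pitteloud. Graded Betti numbers of some embedded rational $n$-folds. *Math. Ann.* 301, 1995.

[Gri01] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity* 10, 2001.

[Hak21] T. Hakoniemi. Monomial size vs. bit-complexity in sums-of-squares and polynomial calculus. *LICS*, 2021.

[Hua26] L. Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930.

[Jia26] X. Jiang. Local linear convergence of the primal–dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035.

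[Kan26] S. Kang. Benign degeneracy for first-order methods in exact Boolean Moment–SOS relaxations. arXiv:2610.20270.

[KJY26] S. Kang, X. Jiang, H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. *Math. Program.*, 2026. arXiv:2503.20142.

[KY26a] S. Kang, H. Yang. Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103.

[KY26b] S. Kang, H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449.

[Las01] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.

[Lau09] M. Laurent. Sums of squares, moment matrices and optimization over polynomials. In *Emerging Applications of Algebraic Geometry*, Springer, 2009.

[Mar06] M. Marshall. Representations of non-negative polynomials having finitely many zeros. *Ann. Fac. Sci. Toulouse Math.* 15, 2006.

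[Nie14] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* 146, 2014.

[O'D17] R. O'Donnell. SOS is not obviously automatizable, even approximately. *ITCS*, 2017.

[Par03] P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.* 96, 2003.

[Put93] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.

[RW17] P. Raghavendra, B. Weitz. On the bit complexity of sum-of-squares proofs. *ICALP*, 2017.

[Sch03] C. Scheiderer. Sums of squares on real algebraic curves. *Math. Z.* 245, 2003.

[Spi85] J. E. Spingarn. A primal-dual projection method for solving systems of linear inequalities. *Linear Algebra Appl.* 65, 1985.

[SS02] D. Sun, J. Sun. Semismooth matrix-valued functions. *Math. Oper. Res.* 27, 2002.
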